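# Signed-Match: A Sharp Hardness Threshold for Gradient Matching with a Hidden Perfect Subset and an Expected Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Grad-Match (Killamsetty et al., 2021) trains on a weighted subset whose gradient approximates the full training gradient. We ask how far its selection step can be improved in polynomial time. For $n$ gradients of norm at most one, a random fraction $p$ of the data has squared error at most about $(1/p-1)/n$. Suppose that some unknown proper subset, with uniform weights, matches the full gradient exactly. We give an algorithm that keeps at most $pn$ examples in expectation and has expected squared error at most $(\rho(p)+\varepsilon)/n$, for an explicit function $\rho(p)<1/p-1$. No polynomial-time algorithm achieves a constant below $\rho(p)$ unless NP = RP. As $p\to1$ we have $\rho(p)\sim\frac{2\pi e}{3}(1-p)^3$, so the gain over random selection is unbounded. The same cubic law, with the same constant, holds under a hard cardinality constraint. The algorithm uses negative weights, and this is necessary unless NP = RP. Orthogonal matching pursuit misses the gain entirely in the worst case. Under an expected budget, we also find the threshold for the ridge-regularized objective when half of the data matches the gradient only approximately.

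## 1. Introduction

Data subset selection lowers the cost of training by replacing the training set with a weighted fraction of it. Killamsetty et al. (2021) bound the excess loss of this approach in terms of the difference between the subset gradient and the full gradient. Their method, Grad-Match, minimizes this difference plus a ridge penalty by orthogonal matching pursuit (OMP). They analyze OMP through weak submodularity, with a guarantee that weakens as the subset grows and vanishes without the penalty.

Their main setting has two features that general sparse regression lacks. The target is the mean of the candidate vectors, and the budget is a constant fraction of the data. Random selection is therefore a strong baseline, and on some inputs no subset is substantially better. We study the opposite situation: *when an excellent subset exists, by how much can an efficient selector be guaranteed to beat a random one?*

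The answer depends on a detail of the Grad-Match optimization problem: its weights are not required to be nonnegative.

### 1.1 Contributions of this work

Call a nonempty proper subset *perfect* if its mean gradient equals the full mean gradient. Gradients have norm at most one, and squared errors are multiplied by $n$. All hardness statements assume NP ≠ RP.

**An exact threshold.** If a perfect subset of any size exists, the best expected error achievable in polynomial time with at most $pn$ examples in expectation is $\rho(p)$, defined in (2) below (Theorem 1). It is strictly below the random value $1/p-1$ for every $p$. The lower bound holds even when the perfect subset is an arbitrarily small fixed fraction of the data, so that the optimal error is zero.

**Ridge penalties and imperfect subsets.** Under the same budget, we determine the threshold for every rational ridge coefficient when some half of the data has error at most $c$ (Theorem 2). Random selection can be beaten whenever $c<1$.

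**A sharp cubic law under a hard budget.** Suppose that a perfect subset exists and the output may never exceed $pn$ examples. For large $n$, random selection can still be beaten at every $p$. As $p\to1$, the best polynomial-time error is $(2\pi e/3+o(1))(1-p)^3$ (Theorem 3).

**Why a different algorithm is needed.** OMP can stay at $1/p-1$ in the presence of a perfect half, for any ridge coefficient. Our reduction also shows that nonnegative weights cannot replace signed ones (Proposition 2).

### 1.2 Related work

Gradient matching also underlies Craig (Mirzasoleiman et al., 2020). Balles et al. (2023) found that it does not consistently beat random selection in selective backpropagation. For sparse regression with an arbitrary target, Das and Kempe (2011) and Elenberg et al. (2018) analyze greedy methods, and Xie and Deng (2020) round a convex relaxation. Foster et al. (2015) and Lin et al. (2026) prove conditional lower bounds on the number of columns an efficient algorithm needs. These results do not identify the achievable error for a mean target at a proportional budget.

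The closest lower bounds concern unweighted selection. Deciding whether a perfect half exists is NP-hard (Joshi et al., 2011). Charikar et al. (2011) and Zhang (2022) show that it is NP-hard to distinguish vectors admitting a zero-sum $\pm1$ signing from vectors whose signed sums all have squared norm at least a small constant times that of a random signing. Our lower bound allows arbitrary real weights and has the optimal constant. We know of no earlier polynomial-time guarantee below $1/p-1$, in unrestricted dimension, under the perfect-subset assumption.

Several of our tools are borrowed. The subspace encoding of Smooth Label Cover and its decoding are due to Guruswami et al. (2012) and Briët, Regev and Saket (2015). Our Lemma 4 is a scale-free version of their argument. Gaussian rounding of semidefinite programs goes back to Goemans and Williamson (1995). The last step of our algorithm is threshold sampling (Duffield et al., 2005), used for gradient sparsification by Wangni et al. (2018). The function $\phi_t$ below is the minimax concave penalty of Zhang (2010). The proof of Theorem 3 touches a convex function with a parabola, as in the Alexandrov–Bakelman–Pucci method.

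## 2. Gradient matching through the lens of computational complexity

**Notation.** An instance is a list of per-example gradients $g_1,\dots,g_n\in\mathbb Q^d$ with $\|g_i\|\le1$. The dimension is part of the input. We write $\operatorname{avg}$ for a uniform average and set $\bar g=\operatorname{avg}_i g_i$. For weights $w\in\mathbb R^n$ with support $\mathcal X$, define

$$\operatorname{err}(w)=n\Big\|\sum_i w_ig_i-\bar g\Big\|^2,\qquad \operatorname{obj}_\lambda(w)=\operatorname{err}(w)+\lambda n\|w\|^2 .$$

Up to scaling, $\operatorname{obj}_\lambda$ is the Grad-Match objective for the training gradient, in the squared form given in the appendix of Killamsetty et al. (2021). The error of a subset means the error of its uniform weights.

An *expected budget* $p$ requires $\mathbb E|\mathcal X|\le pn$. It controls the average number of examples used in training. A *hard budget* requires $|\mathcal X|\le pn$ on every run.

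**The random baseline.** A uniformly random subset of size $pn$ has expected error

$$\Big(\frac1p-1\Big)\frac n{n-1}\operatorname{avg}_i\|g_i-\bar g\|^2\le\frac1p-1+o(1).$$

Its expected objective is therefore at most $\lambda+(1+\lambda)(1/p-1)+o(1)$.

**The threshold function.** For $t>0$, let

$$\phi_t(y)=t^2-(t-|y|)_+^2=\min_{0\le z\le1}\Big\{y^2\Big(\frac1z-1\Big)+t^2z\Big\}. \tag{1}$$

Here $0/0=0$, and $y^2/0=\infty$ for $y\ne0$. The minimum is attained at $z_t(y)=\min\{1,|y|/t\}$. The expression in braces is the variance of keeping a coefficient $y$ with probability $z$ and rescaling it, plus a price $t^2$ per example kept.

Let $Z$ be standard normal and put $Y_s=1+sZ$. For $\kappa\in[0,1]$, define

$$\Psi_\kappa(t)=\inf_{s\ge0}\big\{\mathbb E\,\phi_t(Y_s)+\kappa s^2\big\},\qquad \rho_\kappa(p)=\sup_{t>0}\big\{\Psi_\kappa(t)-pt^2\big\},\qquad \rho=\rho_0. \tag{2}$$

**Theorem 1.** *Fix $p\in(0,1)$ and $\varepsilon>0$.*

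1. *A randomized polynomial-time algorithm achieves $\mathbb E|\mathcal X|\le pn$ and $\mathbb E\operatorname{err}(w)\le\rho(p)+\varepsilon$ on every instance that has a perfect subset.*
2. *Fix an integer $r\ge2$. Unless NP = RP, no randomized polynomial-time algorithm achieves $\mathbb E|\mathcal X|\le pn$ and $\mathbb E\operatorname{err}(w)\le\rho(p)-\varepsilon$ on all sufficiently large instances that have a perfect subset of size $n/r$.*

The next result compares the threshold with the baseline.

**Proposition 1.** *For $p\in(0,1)$ and $\kappa\in[0,1)$,*

$$\frac1p-2+\kappa\le\rho_\kappa(p)<\frac1p-1 .$$

*As $p\to1$, we have $\rho(p)=\big(\frac{2\pi e}3+o(1)\big)(1-p)^3$.*

The parameter $\kappa$ accounts for both the ridge penalty and an imperfect hidden subset.

**Theorem 2.** *Fix $p\in(0,1)$, $\varepsilon>0$, and rationals $\lambda\ge0$ and $c\in[0,1]$. Put*

$$\kappa=\frac{c+\lambda}{1+\lambda},\qquad \Theta=\lambda+(1+\lambda)\rho_\kappa(p).$$

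*Consider instances in which some subset of size $n/2$ has error at most $c$. Under the expected budget $p$, a randomized polynomial-time algorithm achieves $\mathbb E\operatorname{obj}_\lambda(w)\le\Theta+\varepsilon$. Unless NP = RP, none achieves $\Theta-\varepsilon$ on all sufficiently large such instances.*

Proposition 1 is proved in Appendix B.1, the upper bounds in Appendix B.2, and the lower bounds in Appendix B.3.

## 3. The Signed-Match algorithm

Random selection subsamples the constant weighting $y=\mathbf 1$. We could instead subsample any $y$ with $\operatorname{avg}_i y_ig_i=\bar g$, and coordinates of $y$ near zero are cheap to drop. A perfect subset gives such a vector with many zeros, but it is hard to find. Its existence nevertheless lets us find exact weightings with Gaussian coordinates. These have mass near zero, and they also have negative entries. The lower bound shows that, in the worst case, an efficient algorithm can find nothing more useful.

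### 3.1 From a semidefinite program to signed weights

The complement of a perfect subset is perfect, so we may take its size to be $m=qn\le n/2$. Consider the following program over vectors $x_0,\dots,x_n$:

$$\min\ n\Big\|\frac1m\sum_{i=1}^n(g_i-\bar g)\otimes x_i\Big\|^2\quad\text{subject to}\quad\|x_0\|=1,\quad\|x_i\|^2=\langle x_i,x_0\rangle,\quad\sum_{i=1}^nx_i=mx_0. \tag{3}$$

This is a semidefinite program in the Gram matrix. Any subset of size $m$ gives a feasible solution, with $x_i=x_0$ on the subset and $x_i=0$ elsewhere. The value of that solution is the error of the subset.

Write $x_i=\mu_ix_0+x_i^\perp$ with $x_i^\perp\perp x_0$, and define

$$\alpha_i=\frac12\Big(\frac{\mu_i}q+\frac{1-\mu_i}{1-q}\Big),\qquad u_i=\frac1{\alpha_i}\Big(\frac{\mu_i-q}{2q(1-q)}\,x_0+\frac{x_i^\perp}{\sqrt{q(1-q)}}\Big). \tag{4}$$

**Lemma 1.** *Take a feasible solution of (3) with value at most $c$. Then $\alpha_i\ge\frac12$, $\operatorname{avg}_i\alpha_i=1$ and $\|u_i\|=1$. If $q=\frac12$, every $\alpha_i$ equals one. For $s\ge0$ and a standard Gaussian vector $\xi$, the coefficients $y_i=\alpha_i(1+s\langle\xi,u_i\rangle)$ satisfy*

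$$\operatorname{avg}_iy_i=1,\qquad\mathbb E\operatorname{err}(y/n)\le c\big(s^2+(1-2q)^2\big).$$

The choice (4) makes each coordinate a positive multiple of a copy of the same variable $Y_s$. Since $\phi_t$ is concave in $|y|$, unequal multiples can only help. This is why the size of the perfect subset does not enter the threshold.

**Lemma 2.** *For $p\in(0,1)$ and $\kappa\in[0,1]$, there is a random variable $S$, independent of $Z$ and taking at most two values in $[0,1]$, such that*

$$\mathbb E\,\phi_t(Y_S)+\kappa\,\mathbb ES^2-pt^2\le\rho_\kappa(p)\qquad\text{for every }t>0.$$

**Algorithm 1: Signed-Match**

1. Solve (3). For Theorem 1, try every $1\le m\le n/2$ and keep the smallest value. For Theorem 2, use $m=n/2$.
2. Compute $\alpha_i$ and $u_i$ from (4).
3. With $S$ distributed as in Lemma 2, find $t$ such that $\operatorname{avg}_i\mathbb E\,z_t(\alpha_iY_S)=p$.
4. Draw $S$ and $\xi$, and set $y_i=\alpha_i(1+S\langle\xi,u_i\rangle)$.
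5. Keep each example $i$ independently with probability $z_i=z_t(y_i)$. Give it weight $w_i=y_i/(nz_i)$ if it is kept.

As usual, we analyze the algorithms in real arithmetic. After $x_0$ is eliminated, (3) is bounded and strictly feasible, because the second-moment matrix of a random $m$-subset is positive definite. It can therefore be solved to exponentially small additive error in polynomial time. The law of $S$ does not depend on the instance. Numerical errors are absorbed by $\varepsilon$ and by aiming slightly below the budget.

### 3.2 Connections to existing work

OMP repeatedly adds the unselected example whose gradient has the largest absolute inner product with the residual. It then refits the weights by minimizing $\operatorname{obj}_\lambda$. It may use negative weights, but that alone does not secure the gain. Selectors with nonnegative weights, such as Craig, face a general obstruction.

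**Proposition 2.** *Fix $p\in(0,1)$ and $\varepsilon>0$.*

1. *For every sufficiently large even $n$, there is an instance with a perfect half on which OMP has error at least $1/p-1-\varepsilon$ after any number $k\le pn$ of steps. This holds for every $\lambda\ge0$ and every tie-breaking rule.*
2. *For algorithms restricted to nonnegative weights, Theorem 1(2) holds with $1/p-1$ in place of $\rho(p)$.*

The two parts are proved in Appendices B.5 and B.3, respectively.

## 4. Enforcing a hard budget

Grad-Match fixes the subset size. The coordinates drawn by Algorithm 1 can be strongly correlated, so its output size need not concentrate. We therefore modify the algorithm.

To beat the baseline at a given $p$, it suffices to use a small $s$ and to choose $t$ after seeing $y$. Near $p=1$ we use one more freedom: if $y$ is an exact weighting, so is $(y-a\mathbf 1)/(1-a)$. A suitable shift $a$ puts enough coordinates near zero at all small scales simultaneously.

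**Theorem 3.** *There is a function $h$ with*

$$h(p)<\frac1p-1\ \text{ for all }p\in(0,1),\qquad h(p)\le\Big(\frac{2\pi e}3+o(1)\Big)(1-p)^3\ \text{ as }p\to1,$$

*such that the following holds for every fixed $p$. On all sufficiently large instances with a perfect subset, a randomized polynomial-time algorithm returns weights with $|\mathcal X|\le pn$ on every run and $\mathbb E\operatorname{err}(w)\le h(p)$.*

The proof is in Appendix B.4. Theorem 1(2) also applies to hard budgets, so the constant $2\pi e/3$ is optimal unless NP = RP. By Proposition 1, the upper and lower bounds also agree to a factor $1+o(1)$ as $p\to0$. We do not determine the exact hard-budget threshold at a fixed $p$.

## 5. Numerical values

The table gives rounded numerical evaluations of (2). No proof depends on them.

| Budget $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Random selection, $1/p-1$ | 9.00 | 2.33 | 1.00 | 0.43 | 0.11 |
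| Threshold $\rho(p)$ | 8.87 | 2.13 | 0.71 | 0.15 | 0.0057 |

Killamsetty et al. (2021) use budgets of at most 30%. At 30%, the largest improvement in squared error that can be guaranteed is about 9%. At 10%, it is below 2%. Large guaranteed gains appear only when most of the data is kept.

## 6. Conclusions

When a perfect subset exists and the budget holds in expectation, $\rho(p)$ is the limit of polynomial-time gradient matching, assuming NP ≠ RP. Signed-Match attains it, while OMP and efficient nonnegative selectors do not.

These are worst-case results about one selection step. Signed-Match solves a semidefinite program and may produce a nonconvex weighted loss, and we make no claim that it speeds up training. Whether $\rho(p)$ is attainable under a hard budget at every $p$ remains open.

# Appendix

## A. Summary of notation

| Symbol | Meaning |
|---|---|
| $\phi_t,\ z_t$ | Sampling cost and its minimizer, from (1) |
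| $Y_s$ | Normal variable with mean 1 and variance $s^2$ |
| $\Phi$ | Standard normal distribution function |
| $f$ | $(2\pi e)^{-1/2}$, the density of $Y_1$ at zero |
| $V_p(Y)$ | $\sup_{t>0}\{\mathbb E\phi_t(Y)-pt^2\}$ |
| $V_p(y)$ | The same quantity for a uniformly random coordinate of a vector $y$ |

As a function of $|y|$, $\phi_t(y)$ is concave, nondecreasing and $2t$-Lipschitz, with range $[0,t^2]$. As a function of $t^2$, it is concave with derivative $z_t(y)$. Also, $V_p(aY)=a^2V_p(Y)$ for $a>0$.

## B. Proofs of the technical results

### B.1 Proofs of Lemma 2 and Proposition 1

We begin with two bounds on $V_p$.

**Lemma 3.** *Let $Y$ be an integrable random variable.*

*(a) If $\mathbb E|Y|\ge1$, then $V_p(Y)\le(\mathbb E|Y|)^2/p-1-(1-p)^2\,\mathbb E(1-|Y|)_+^2$.*

*(b) Let $\delta=1-p$ and $f_1>0$. If $\mathbb E(x-|Y|)_+\ge f_1x^2$ for $0\le x\le\delta/f_1$, then $V_p(Y)\le\delta^3/(3f_1^2)$.*

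*Proof.* (a) Put $H=\mathbb E(1-|Y|)_+^2\le1$. For $t\ge1$,

$$\phi_t(y)\le2t-1+2(t-1)(|y|-1)-(1-|y|)_+^2 .$$

This is an equality for $|y|\le1$, and it is the tangent bound at $1$ otherwise. Hence

$$\mathbb E\phi_t(Y)-pt^2\le2t\,\mathbb E|Y|-1-H-pt^2\le(\mathbb E|Y|)^2/p-1-H .$$

For $t<1$, the left side is at most $1-p=1/p-1-(1-p)^2/p$. Both bounds imply the claim.

(b) Put $T(x)=\mathbb E(x-|Y|)_+$. Then

$$\mathbb E\phi_t(Y)-pt^2=2\int_0^t(\delta x-T(x))\,dx .$$

Since $T$ is convex and $T(0)=0$, the ratio $T(x)/x$ is nondecreasing. The integrand is therefore nonpositive for $x\ge\delta/f_1$. So the expression is at most $2\int_0^{\delta/f_1}(\delta x-f_1x^2)\,dx=\delta^3/(3f_1^2)$. ∎

**Proof of Lemma 2.** Let $f_s$ denote the density of $Y_s$ in this proof. The heat equation and two integrations by parts give

$$\frac{d}{d(s^2)}\mathbb E\phi_t(Y_s)=2tf_s(0)-\Pr(|Y_s|<t).$$

For $s\ge1$, the inequality $\cosh x\le e^{x^2/2}$ gives

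$$\frac{f_s(y)+f_s(-y)}{2f_s(0)}=\cosh(y/s^2)\,e^{-y^2/(2s^2)}\le1 .$$

Thus the derivative is nonnegative for $s\ge1$, and the infimum defining $\Psi_\kappa$ is a minimum over $[0,1]$. In particular, $\Psi_\kappa$ is continuous.

For $y<1$, maximizing over $s$ shows that $f_s(y)\le f/(1-y)$. Since $\int(t-|y|)_+^2\,dy=2t^3/3$,

$$\Psi_\kappa(t)\ge t^2-\frac{2ft^3}{3(1-t)}\qquad(0<t<1). \tag{5}$$

We also have $\Psi_\kappa(t)\le\phi_t(1)\le\min\{t^2,2t\}$. It follows that the supremum in (2) is positive and is attained at some $t_*>0$.

Put $F(s,v)=\mathbb E\phi_{\sqrt v}(Y_s)+\kappa s^2-pv$. This function is concave in $v$, and both $F$ and $\partial_vF$ are continuous on $[0,1]\times(0,\infty)$. By Danskin's theorem, the right and left derivatives of $\min_sF(s,v)$ are the minimum and maximum of $\partial_vF$ over the minimizing values of $s$. At $v=t_*^2$ there are therefore minimizers $s_1,s_2$ with

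$$\partial_vF(s_1,t_*^2)\le0\le\partial_vF(s_2,t_*^2).$$

Let $S$ mix them so that the expected derivative is zero. Concavity gives $\mathbb EF(S,v)\le\mathbb EF(S,t_*^2)=\rho_\kappa(p)$ for all $v>0$. ∎

**Proof of Proposition 1.** Since $\phi_t(y)\ge2ty-y^2$ and we may restrict to $s\le1$, we have $\Psi_\kappa(t)\ge2t-2+\kappa$. Taking $t=1/p$ gives the lower bound.

For $t\ne1/p$, we have $\Psi_\kappa(t)-pt^2\le\phi_t(1)-pt^2<1/p-1$. At $t=1/p$, the function $\phi_t(y)$ equals $2ty-y^2$ near $y=1$. Hence $\mathbb E\phi_t(Y_s)=\phi_t(1)-s^2+o(s^2)$ as $s\to0$, which gives $\Psi_\kappa(t)<\phi_t(1)$ for $\kappa<1$. The supremum in (2) is attained, so $\rho_\kappa(p)<1/p-1$.

Finally, let $\delta=1-p\to0$. Taking $t=\delta/f$ in (5) gives $\rho(p)\ge(1-O(\delta))\,\delta^3/(3f^2)$. Conversely, $\rho(p)\le V_p(Y_1)$, and $\mathbb E(x-|Y_1|)_+=(f+o(1))x^2$ as $x\to0$. Lemma 3(b), applied with constants approaching $f$ from below, gives the matching upper bound. Note that $1/(3f^2)=2\pi e/3$. ∎

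### B.2 Analysis of Signed-Match

**Proof of Lemma 1.** The constraints in (3) give

$$\|x_i^\perp\|^2=\mu_i(1-\mu_i),\qquad\operatorname{avg}_i\mu_i=q,\qquad\sum_ix_i^\perp=0 .$$

In particular, $\mu_i\in[0,1]$. The claims about $\alpha_i$ follow, and so does $\sum_i\alpha_iu_i=0$. Hence $\operatorname{avg}_iy_i=1$. With $A=\mu_i/q$ and $B=(1-\mu_i)/(1-q)$,

$$\|\alpha_iu_i\|^2=\Big(\frac{A-B}2\Big)^2+AB=\alpha_i^2 .$$

Put $\tilde g_i=g_i-\bar g$. The value of the solution splits as $c_0+c_1\le c$, where

$$c_0=n\Big\|\frac1m\sum_i\mu_i\tilde g_i\Big\|^2,\qquad c_1=n\Big\|\frac1m\sum_i\tilde g_i\otimes x_i^\perp\Big\|^2 .$$

Since $\operatorname{avg}_iy_i=1$, we have $\operatorname{err}(y/n)=n\|\operatorname{avg}_iy_i\tilde g_i\|^2$. Using $\sum_i\tilde g_i=0$ and $\alpha_i=1+\frac{(1-2q)(\mu_i-q)}{2q(1-q)}$, we obtain

$$\mathbb E\operatorname{err}(y/n)=\frac{(1-2q)^2}{(2-2q)^2}\,c_0+s^2\Big(\frac{c_0}{(2-2q)^2}+\frac{q\,c_1}{1-q}\Big).$$

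For $q\le\frac12$ this is at most $c\big((1-2q)^2+s^2\big)$. ∎

**Upper bounds in Theorems 1 and 2.** The average in step 3 is continuous and nonincreasing in $t$, with limits $1$ and $0$. So the required $t$ exists and can be found by bisection. It gives $\mathbb E|\mathcal X|=pn$.

Given $y$, independent sampling with probabilities $z_i$ satisfies

$$\mathbb E\operatorname{err}(w)\le\operatorname{err}(y/n)+W,\qquad\mathbb E\,n\|w\|^2=\operatorname{avg}_iy_i^2+W,\qquad W=\operatorname{avg}_iy_i^2\Big(\frac1{z_i}-1\Big). \tag{6}$$

The first inequality is the bias–variance decomposition, together with $\|g_i\|\le1$.

Each $y_i$ is distributed as $\alpha_iY_S$. By (1), Jensen's inequality in $\alpha_i$, and Lemma 2,

$$\mathbb EW=\operatorname{avg}_i\mathbb E\phi_t(\alpha_iY_S)-pt^2\le\mathbb E\phi_t(Y_S)-pt^2\le\rho_\kappa(p)-\kappa\,\mathbb ES^2 .$$

In Theorem 1, the program has value zero and $\kappa=0$. Thus $\operatorname{err}(y/n)=0$ almost surely, and $\mathbb E\operatorname{err}(w)\le\rho(p)$.

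In Theorem 2, we have $q=\frac12$ and $\alpha_i=1$. Lemma 1 and (6) give

$$\mathbb E\operatorname{obj}_\lambda(w)\le c\,\mathbb ES^2+\lambda(1+\mathbb ES^2)+(1+\lambda)\big(\rho_\kappa(p)-\kappa\,\mathbb ES^2\big)=\Theta .\qquad∎$$

### B.3 Proofs of the hardness results

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[L]\to[L']$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[L]$ satisfies $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

**Theorem A** (Guruswami et al., 2012, as stated in Briët et al., 2015, Theorem 2.1). *For all $\zeta,\gamma>0$ there are integers $L,L'$, and an integer $D$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances can be assumed to satisfy three conditions:*

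- *For every vertex $v$ and labels $a\ne a'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.*
- *Every fiber $\pi_{e,v}^{-1}(j)$ has at most $D$ elements.*
- *A set containing a $\nu$ fraction of the vertices spans at least a $\nu^2/2$ fraction of the edges.*

Call a family $b=(b_v)_{v\in V}$ of vectors in $\mathbb R^L$ *consistent* if

$$\sum_{a\in\pi_{e,u}^{-1}(j)}b_u(a)=\sum_{a\in\pi_{e,v}^{-1}(j)}b_v(a)\qquad\text{for all }e=uv\text{ and }j\in[L'].$$

Consistent families form a linear space. Call $v$ *$\tau$-peaked* if $b_v\ne0$ and $\|b_v\|_\infty\ge\tau\|b_v\|$.

**Lemma 4.** *For all $\nu,\tau\in(0,1)$, one can choose $\zeta,\gamma$ so that, on a NO instance, every consistent family has less than a $\nu$ fraction of $\tau$-peaked vertices.*

*Proof.* Take $\zeta=\nu^2\tau^4/64$, which fixes $D$. Then take $\gamma=\nu^2\tau^4/(1024D^4)$. Suppose that at least a $\nu$ fraction of the vertices are peaked. For each peaked $v$, define

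$$A_v=\Big\{a:|b_v(a)|\ge\frac\tau2\|b_v\|\Big\},\qquad B_v=\Big\{a:|b_v(a)|\ge\frac\tau{4D}\|b_v\|\Big\}.$$

Then $1\le|A_v|\le4/\tau^2$ and $|B_v|\le16D^2/\tau^2$.

By a union bound, at most a fraction $\gamma(16D^2/\tau^2)^2=\nu^2/4$ of the edges $e$ have a peaked endpoint $v$ at which $\pi_{e,v}$ is not injective on $B_v$. So at least a $\nu^2/4$ fraction of the edges have two peaked endpoints and are injective at both.

Take such an edge $e=uv$, with the endpoints named so that $\|b_u\|\ge\|b_v\|$. Choose $a$ with $|b_u(a)|\ge\tau\|b_u\|$, and put $j=\pi_{e,u}(a)$. The other labels in this fiber lie outside $B_u$. The fiber sum therefore has absolute value at least

$$\tfrac34\tau\|b_u\|\ge\tfrac34\tau\|b_v\| .$$

By consistency, the same holds for the fiber of $j$ at $v$. In that fiber, the labels outside $B_v$ contribute at most $\frac14\tau\|b_v\|$, and at most one label lies in $B_v$. Hence the fiber contains a label of $A_v$.

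Now give each peaked vertex an independent uniform label from its set $A_v$. Each such edge is satisfied with probability at least $\tau^4/16$. The expected satisfied fraction is at least $\zeta$, a contradiction. ∎

The next lemma gives the reduction. For $t>0$, define the penalized objective

$$J(w)=\operatorname{obj}_\lambda(w)+(1+\lambda)t^2|\mathcal X|/n .$$

**Lemma 5.** *Fix rationals $t>0$, $\lambda\ge0$ and $c\in[0,1]$, an integer $r\ge2$, and $\varepsilon>0$. Let $\kappa=(c+\lambda)/(1+\lambda)$. It is NP-hard to distinguish the following two cases, even when $n$ exceeds any prescribed constant.*

- *YES: some subset of size $n/r$ has error at most $c(r-1)$.*
- *NO: every $w$ has $J(w)\ge\lambda+(1+\lambda)\Psi_\kappa(t)-\varepsilon$, and every $w\ge0$ has $J(w)\ge\lambda+(1+\lambda)\phi_t(1)-\varepsilon$.*

*Proof.* We choose small constants $\nu,\tau$ and large integers $\Lambda,M$, in that order. Start from an instance of Theorem A with the parameters of Lemma 4.

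**Construction.** Let $\Omega=V\times[r]^L$ be a set of *cells*, and put $N=|\Omega|$. Define $\chi(j)=r\,\mathbf 1[j=1]-1$ on $[r]$. Under the uniform law, $\chi$ has mean zero and variance $r-1$. Let $U\subseteq\mathbb R^\Omega$ be the space of functions

$$(v,x)\mapsto\sum_{a=1}^Lb_v(a)\chi(x_a),\qquad b\text{ consistent}.$$

Every member of $U$ has mean zero. Let $P$ be the orthogonal projection onto $U^\perp$. It is rational and computable in polynomial time.

Each cell $o$ contains $M$ examples, so $n=NM$. With $\mathbf e$ denoting standard basis vectors, their gradients are

$$g_{o,j}=\Big(\mathbf e_{o,j}-\frac1M\sum_{j'=1}^M\mathbf e_{o,j'}\Big)\ \oplus\ \sqrt{\Lambda/M}\;P\mathbf e_o\ \oplus\ \sqrt{c/M}\;\mathbf e_o .$$

The square roots can be removed by writing $\Lambda/M$ and $c/M$ as sums of rational squares and repeating the corresponding blocks.

The squared norms are at most $1+(\Lambda+c)/M$, and at the end we divide all gradients by this number. This does not increase any error, and it decreases $J$ by a factor of at most $(1+(\Lambda+c)/M)^2$. The factor tends to one as $M$ grows, so it suffices to analyze the unscaled vectors.

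Given $w$, let $y_o=N\sum_jw_{o,j}$, and let $z_o$ be the fraction of cell $o$ that lies in $\mathcal X$. Put $\hat y=y-P(y-\mathbf 1)\in\mathbf 1+U$, and define $\Delta\ge0$ by $\Delta^2=\operatorname{avg}(y-\hat y)^2$. Computing block by block gives

$$\operatorname{err}(w)=\big(n\|w\|^2-\operatorname{avg}y^2\big)+\Lambda\Delta^2+c\operatorname{avg}(y-1)^2 . \tag{7}$$

**Completeness.** Let $\ell$ satisfy every edge. The family $b_v=\mathbf e_{\ell(v)}$ is consistent. Select all examples in the cells $(v,x)$ with $x_{\ell(v)}=1$. There are $n/r$ of them, and their uniform weights give $y_{(v,x)}=1+\chi(x_{\ell(v)})$. Thus $\Delta=0$ and $n\|w\|^2=\operatorname{avg}y^2=r$. By (7), the error is $c(r-1)$.

**Soundness for arbitrary weights.** Cauchy–Schwarz within each cell gives $n\|w\|^2\ge\operatorname{avg}(y^2/z)$. Also $|\mathcal X|/n=\operatorname{avg}z$. By (1) and (7),

$$J(w)\ge(1+\lambda)\operatorname{avg}\phi_t(y)+\lambda\operatorname{avg}y^2+c\operatorname{avg}(y-1)^2+\Lambda\Delta^2 .$$

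The Lipschitz bound, orthogonality and the identity $\operatorname{avg}\hat y=1$ give

$$\operatorname{avg}\phi_t(y)\ge\operatorname{avg}\phi_t(\hat y)-2t\Delta,\qquad\operatorname{avg}(y-1)^2\ge\operatorname{avg}(\hat y-1)^2,\qquad\operatorname{avg}y^2\ge1+\operatorname{avg}(\hat y-1)^2-2\Delta .$$

Put $K=2\lambda+2t(1+\lambda)$. Since $\Lambda\Delta^2/2-K\Delta\ge-K^2/(2\Lambda)$,

$$J(w)\ge\lambda+(1+\lambda)\operatorname{avg}\big[\phi_t(\hat y)+\kappa(\hat y-1)^2\big]+\frac\Lambda2\Delta^2-\frac{K^2}{2\Lambda}. \tag{8}$$

Let $b$ be the consistent family representing $\hat y-\mathbf 1$. For fixed $v$ and uniform $x$, the variable $\hat y_{(v,x)}$ has mean $1$ and variance $s_v^2=(r-1)\|b_v\|^2$.

We use the Berry–Esseen theorem: if $X_a$ are independent and centered with total variance $s^2>0$, the distribution functions of $\sum_aX_a$ and $sZ$ differ by at most $\sum_a\mathbb E|X_a|^3/s^3$. If $v$ is not peaked, each summand $b_v(a)\chi(x_a)$ has absolute value at most $r\tau s_v$. So the distribution functions of $\hat y_{(v,x)}$ and $Y_{s_v}$ differ by at most $r\tau$. This also holds when $b_v=0$.

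The function $\phi_t$ has total variation $2t^2$. At an unpeaked vertex, the bracket in (8) therefore has average at least

$$\mathbb E\phi_t(Y_{s_v})+\kappa s_v^2-2t^2r\tau\ge\Psi_\kappa(t)-2t^2r\tau .$$

At a peaked vertex its average is at least $0\ge\Psi_\kappa(t)-t^2$. By Lemma 4, the overall average is at least $\Psi_\kappa(t)-t^2(2r\tau+\nu)$. This proves the first NO bound when $\nu,\tau$ are small and $\Lambda$ is large.

**Soundness for nonnegative weights.** Put $\beta=\Phi(-2/\nu)/2$, and require $r\tau\le\beta$. If $v$ is unpeaked and $s_v\ge\nu$, then $\hat y_{(v,x)}\le-1$ for at least a $\beta$ fraction of the points $x$. Since $y\ge0$, we have $|y-\hat y|\ge1$ at those cells. Such vertices therefore form a fraction of at most $\Delta^2/\beta$.

If $s_v<\nu$, the Lipschitz bound gives $\operatorname{avg}_x\phi_t(\hat y_{(v,x)})\ge\phi_t(1)-2t\nu$. Hence

$$\operatorname{avg}\phi_t(\hat y)\ge\phi_t(1)-2t\nu-t^2\big(\nu+\Delta^2/\beta\big).$$

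For $\Lambda\ge2(1+\lambda)t^2/\beta$, the term $\Lambda\Delta^2/2$ in (8) absorbs the last loss. This proves the second NO bound. ∎

**Lower bounds in Theorems 1 and 2, and Proposition 2(2).** For Theorem 1, take $c=\lambda=0$, so that $\Theta=\rho(p)$. For Theorem 2, take $r=2$.

Suppose that an algorithm meets the expected budget with $\mathbb E\operatorname{obj}_\lambda\le\Theta-\varepsilon$. By continuity, there is a rational $t$ such that $Q=\lambda+(1+\lambda)\Psi_\kappa(t)$ satisfies

$$Q-(1+\lambda)pt^2\ge\Theta-\varepsilon/4 .$$

Apply Lemma 5 with accuracy $\varepsilon/4$, and run the algorithm for its allotted time.

On a YES instance, $\mathbb EJ\le Q-3\varepsilon/4$. Since $J\ge0$, Markov's inequality shows that $J<Q-\varepsilon/4$ with probability bounded below by a positive constant. On a NO instance this never happens. We can compute $J$ from the output, so NP = RP.

For nonnegative weights, take $c=\lambda=0$, $t=1/p$ and $Q=\phi_t(1)$. Then $Q-pt^2=1/p-1$, and the same argument applies with the second NO bound. ∎

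### B.4 Proof of Theorem 3

**Rounding within a hard budget.** Fix $0<p'<p$, and let $y$ satisfy $\operatorname{err}(y/n)=0$. If $y$ has at most $p'n$ nonzero entries, return $y/n$. Otherwise choose $t$ with $\operatorname{avg}_iz_t(y_i)=p'$, and sample as in step 5 of Algorithm 1. By (1) and (6), the expected error is at most $V_{p'}(y)$.

If more than $pn$ examples are kept, return $w=0$ instead, which has error at most $n$. By Hoeffding's inequality,

$$\mathbb E[\operatorname{err}(w)\mid y]\le V_{p'}(y)+ne^{-2(p-p')^2n}. \tag{9}$$

It remains to find exact weightings $y$ with small $V_{p'}(y)$.

**A strict gain at every $p$.** Draw $y$ from Lemma 1 with $c=0$ and a small fixed $s>0$. Then

$$\operatorname{avg}_i|y_i|=1+2\operatorname{avg}_i(-y_i)_+\ge1 .$$

Put $\omega_s=\big(\mathbb E(-Y_s)_+^2\big)^{1/2}$. Since $\operatorname{avg}_i\alpha_i=1$, the inequalities of Minkowski and Jensen give

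$$\mathbb E\big(\operatorname{avg}_i|y_i|\big)^2\le(1+2\omega_s)^2,\qquad\mathbb E\operatorname{avg}_i(1-|y_i|)_+^2\ge\mathbb E(1-|Y_s|)_+^2 .$$

By Lemma 3(a),

$$\mathbb EV_{p'}(y)\le\frac{(1+2\omega_s)^2}{p'}-1-(1-p')^2\,\mathbb E(1-|Y_s|)_+^2 .$$

As $s\to0$, we have $\omega_s=o(s^2)$ and $\mathbb E(1-|Y_s|)_+^2=(\frac12+o(1))s^2$. Choose $s$ so that the bound is below $1/p-1$ at $p'=p$. It remains so for some $p'<p$. Together with (9), this proves the first claim.

**The cubic law.** Fix $\eta\in(0,\frac12)$. Choose $R\in(0,\eta)$ so small that $\mathbb E(R-|Y_1|)_+>(1-\eta)fR^2$.

Draw $y$ from Lemma 1 with $c=0$ and $s=1$. The variable $\operatorname{avg}_i(R-|y_i|)_+$ lies in $[0,R]$. By Jensen's inequality in $\alpha_i$, its mean is at least $\mathbb E(R-|Y_1|)_+$. So, with probability bounded below by a constant independent of the instance,

$$\operatorname{avg}_i(R-|y_i|)_+\ge(1-\eta)fR^2 . \tag{10}$$

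Make $n$ independent draws and keep one satisfying (10). If there is none, return $w=0$. This adds $ne^{-\Omega(n)}$ to the expected error.

Put $f_1=(1-2\eta)f$, and define

$$G(a)=\tfrac12\operatorname{avg}_i|y_i-a|-\tfrac12f_1a^2-l(a),$$

where $l$ is the affine function for which $G(-R)=G(R)=0$. Write $T_a(x)=\operatorname{avg}_i(x-|y_i-a|)_+$. For all $a$ and all $x\ge0$,

$$G(a+x)+G(a-x)-2G(a)=T_a(x)-f_1x^2 . \tag{11}$$

Taking $a=0$ and $x=R$, and using (10), gives $G(0)\le-\eta fR^2/2$.

Now let $a$ minimize $G$ on $[-R,R]$. Since $G$ is concave between consecutive values $y_i$, it can be found by checking those values. Put $x_1=R-|a|$.

For $x\le x_1$, the left side of (11) is nonnegative, so $T_a(x)\ge f_1x^2$. At $x=x_1$, one of the values $G(a\pm x_1)$ is zero and the other is at least $G(a)$. Thus

$$T_a(x_1)\ge-G(a)\ge\eta fR^2/2 .$$

Since $T_a$ is nondecreasing, these two bounds together give

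$$T_a(x)\ge f_1x^2\qquad\text{for all }0\le x\le R\sqrt{\eta/2}.$$

Set $y'=(y-a\mathbf 1)/(1-a)$, which satisfies $\operatorname{err}(y'/n)=0$. Choose $p'$ by $1-p'=(1+\eta)(1-p)$. When $p$ is close enough to $1$, we have $1-p'\le f_1R\sqrt{\eta/2}$. Lemma 3(b) and $|a|\le\eta$ then give

$$V_{p'}(y')\le\frac{(1+\eta)^3}{(1-\eta)^2(1-2\eta)^2}\cdot\frac{2\pi e}3(1-p)^3 .$$

Apply (9) to $y'$, with $n$ large in terms of $p$ and $\eta$. Letting $\eta$ tend to zero sufficiently slowly as $p\to1$ proves the second claim. For each $p$, we use whichever of the two algorithms has the better bound. ∎

### B.5 Proof of Proposition 2(1)

Let $n=2m$ and $\sigma_i=\mathbf e_i-\mathbf 1/m\in\mathbb R^m$. Choose rationals $\eta>0$ and $0<a<b$ with $\eta^2+a^2+b^2\le1$. Define $m$ pairs of gradients

$$g_{i,\pm}=(\eta,\ a\sigma_i,\ \pm b\sigma_i).$$

Then $\bar g=(\eta,0,0)$, and the examples $(i,+)$ form a perfect half.

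Write $A_i=w_{i,+}+w_{i,-}$ and $B_i=w_{i,+}-w_{i,-}$, with sums $A$ and $B$. The inner product of the residual $\bar g-\sum wg$ with $g_{i,\pm}$ is

$$C_{i,\pm}=K-a^2A_i\pm(H-b^2B_i),\qquad K=\eta^2(1-A)+a^2A/m,\qquad H=b^2B/m .$$

After each refit, $C_{i,\pm}=\lambda w_{i,\pm}$ on the selected examples.

We claim that OMP completes each pair immediately after starting it. Suppose that it has selected $j\le pm$ complete pairs and one further example, of weight $\omega$. By symmetry we may assume that this example has sign $+$.

On a complete pair, the normal equations give

$$(a^2+\lambda/2)A_i=K,\qquad(b^2+\lambda/2)B_i=H .$$

Substituting the second equation into the definition of $H$ gives

$$H=\frac{b^2\omega}{m-j'},\qquad j'=\frac{jb^2}{b^2+\lambda/2}\le j .$$

The lone example gives $K+H=\Gamma\omega$, where $\Gamma=a^2+b^2+\lambda$. We have $\omega\ne0$. Otherwise $H=K=0$, which forces $w=0$ and hence $K=\eta^2>0$.

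Put $\vartheta=2b^2/(m-j')$. For untouched examples, $C_{i,\pm}/\omega$ equals $\Gamma$ or $\Gamma-\vartheta$. For the partner of the lone example, it equals $\Gamma-\vartheta+b^2-a^2$. For large $m$ we have $0<\vartheta<b^2-a^2$, uniformly in $j\le pm$ and $\lambda$. The partner is then the unique maximizer in absolute value, which proves the claim.

Within $pn$ steps, OMP therefore touches at most $pm+1$ pairs. Put $\psi=a^2\big(\frac1{pm+1}-\frac1m\big)$. Keeping only the first two blocks of the error and applying Cauchy–Schwarz gives

$$\operatorname{err}(w)\ge n\big[\eta^2(1-A)^2+\psi A^2\big]\ge\frac{n\psi\eta^2}{\psi+\eta^2}.$$

As $n\to\infty$, the right side tends to $2a^2(1/p-1)$. Taking $a^2$ sufficiently close to $\frac12$ completes the proof. ∎
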